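# Matrix-Scaled Losses for Imbalanced Multiclass Classification under Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector-scaling (VS) loss of Kini, Paraskevas, Oymak and Thrampoulidis counters label imbalance by giving each class its own margin. Its matrix-scaled (MS) extension has a margin for each ordered pair of classes. We determine what the extra margins achieve. For Gaussian mixtures with arbitrary class geometry and $d/n\to\infty$, we find the exact balanced error of the best VS tuning, of the best MS tuning, and of the best learning rule of any kind. For affinely independent means, vector scaling is optimal exactly when the data centroid is the *orthocenter* of the means. Matrix scaling is optimal exactly when an explicit obtuse-angle condition holds, and we then tune it in closed form from the training data.

The gaps can be large. With two frequent classes and $k-2$ rare ones, vector scaling can be limited to two recognized classes and matrix scaling to three, while another linear rule recognizes all $k$. More generally, with a trained intercept, no ridge-regularized loss that is monotone in the margins recognizes more than one sufficiently rare class. Finally, we give problems on which matrix scaling has arbitrarily small error while vector scaling fails even with post-hoc offsets.

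## 1 Introduction

### 1.1 Motivation

Class weights and additive logit offsets lose their effect once a model is trained to zero error. Kini et al. [KPOT21] therefore scale the margins of class $y$ by a factor $\Delta_y$. They also mention, without analyzing it, the *matrix-scaled loss*

$$\ell(y,f)=\omega_y\log\Big(1+\sum_{j\ne y}e^{\iota_{yj}}e^{\Delta_{yj}(f_j-f_y)}\Big),\qquad \omega_y,\Delta_{yj}>0. \tag{1}$$

Their VS-loss is the case $\Delta_{yj}=\Delta_y$.

For two classes, they show that scaling only moves the threshold of the ordinary SVM. For $k$ classes there are $k(k-1)$ margins, and thresholds account for only $k-1$ of them. A statistical opportunity also appears at $k=3$: two frequent classes may reveal a direction that helps to recognize a rare third one. So we ask:

*When can a choice of margins make the classifier optimal among all learning rules? Can margins let frequent classes teach rare ones?*

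### 1.2 Contributions

• **Sharp asymptotics.** We compute the best balanced error of vector scaling, of matrix scaling, and of all learning rules (Theorem 1). The best VS tuning is a nearest-centroid rule with offsets. No ridge-regularized monotone margin loss improves on the best MS tuning.

• **Optimal tuning.** We characterize the class geometries for which each loss is optimal (Theorem 2). When the optimality condition is strict, the optimal margins are unique up to scale and offsets. They are the squared distances between the class means, whatever the class sizes.

• **Rare classes.** We prove a finite-sample bound showing that margin losses recognize at most one sufficiently rare class (Theorem 3). Matrix scaling attains this bound in problems where vector scaling gains nothing from the rare classes (Corollary 1).

• **Beyond post-hoc correction.** Vector scaling followed by arbitrary offsets cannot reproduce the benefit of matrix scaling (Theorem 4).

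### 1.3 Connections to related literature

**Class-dependent margins:** We use the multiclass VS-loss of the first version of [KPOT21]. It is also known as label-dependent temperature [BKVT23] and importance tempering [LJIY22]. The closest work to ours is by Mor and Carmon [MC25]. For orthogonal means, they derive closed-form approximations to the errors of this loss and of post-hoc logit adjustment [MJR+21]. With a learned intercept, they obtain margins proportional to $1/n_y$, and they find that logit adjustment does better when signal strengths are equal. Our results agree with both findings. We additionally treat arbitrary means and pairwise margins, prove lower bounds over all data-dependent tunings, and compare with all learning rules. Pair-dependent margins are classical in structured prediction [TGK03], where they encode the test loss.

**High-dimensional classification:** Precise errors at fixed $d/n$ are known for imbalanced binary SVMs [KPOT21, LZZ25] and for multiclass mixtures [TOS20, LSG+21]. We instead use the near-orthogonality of the data when $d\gg n$, as in [HMN05, WMT21, MC25]. Bounding a family of classifiers through their coefficients in the span of the data follows [WYSC23]. Our optimal benchmark is a form of multivariate shrinkage [EM72], and the bias correction in our tuning is of the kind used in [BS96].

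## 2 Problem setup

### 2.1 Data model

There are $k\ge2$ classes. Class $y$ has index set $I_y$ of deterministic size $n_y\ge1$, and $n=\sum_yn_y$. The features are $x_i=\mu_{y_i}+z_i$ with independent $z_i\sim\mathcal N(0,I_d)$. They form the rows of $X\in\mathbb R^{n\times d}$.

### 2.2 Balanced error

A linear classifier has logits $f(x)=W^\top x+b$, where $W=[w_1,\dots,w_k]$. It predicts the class with the largest logit, and ties count as errors. Let $\mathcal R_y$ be its error on a fresh sample of class $y$. The **balanced error** is $\mathcal R_{\rm bal}=\frac1k\sum_y\mathcal R_y$.

### 2.3 Overparameterization

In our asymptotic results $k$ is fixed, $n\to\infty$, and

$$\gamma:=d/n\to\infty,\qquad n_y/n\to\pi_y>0,\qquad \gamma^{-1/4}\|\mu_y-\mu_j\|\to\|u_y-u_j\|. \tag{2}$$

Here $u_1,\dots,u_k$ are arbitrary distinct points, translated so that $\sum_y\pi_yu_y=0$. Thus the origin represents the data centroid. The ratio $\gamma$ may grow arbitrarily slowly. The scale $\gamma^{1/4}$ is the one at which the optimal error is nontrivial.

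**Notation.** Let $\Pi=\operatorname{diag}(\pi_y)$, $\Pi_n=\operatorname{diag}(n_y/n)$, $H=(u_y^\top u_j)_{y,j}$, $\bar u=\frac1k\sum_yu_y$ and $P=I_k-\frac1k\mathbf 1\mathbf 1^\top$. The standard basis vectors are $e_y$, and $Q$ is the Gaussian tail function.

## 3 Algorithms

**MS-SVM and VS-SVM.** For margins $\delta_{yj}>0$, the matrix-scaled SVM is

$$\min_{W,b}\|W\|_F\quad\text{subject to}\quad f_{y_i}(x_i)-f_j(x_i)\ge\delta_{y_ij}\quad\text{for all }i,\ j\ne y_i. \tag{3}$$

The VS-SVM is the case $\delta_{yj}=\delta_y$. As in the cost-sensitive SVM of [KPOT21], the intercept is not penalized.

**Margin-type weights.** Define the cones

$$\mathcal A_0=\{A\in\mathbb R^{n\times k}:A\mathbf 1=0,\ A_{ij}\le0\text{ for }j\ne y_i\},\qquad \mathcal A=\{A\in\mathcal A_0:A^\top\mathbf 1=0\}.$$

We say that $W$ is of *margin type* if $W=X^\top A/\sqrt{nd}$ for some $A\in\mathcal A$. By the KKT conditions, solutions of (3) are of margin type.

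So is every stationary point of $\sum_i\ell_i(f(x_i))+\lambda\|W\|_F^2$ with $\lambda>0$, if each $\ell_i$ is a differentiable nondecreasing function of the differences $f_j-f_{y_i}$. Indeed, the rows of $A$ are proportional to $-\nabla\ell_i$, and stationarity in $b$ gives $A^\top\mathbf 1=0$. This covers (1), the focal loss, per-example weights and resampling.

## 4 Matrix-scaled loss: A motivational example

Take equidistant classes, $u_y=\rho(e_y-\pi)$. Measure the separation of classes $y$ and $j$ by the gap between the two conditional means of $f_y-f_j$, divided by its standard deviation. By Section 5, the optimally tuned classifiers have limiting separations

$$\text{VS: }\ \frac{2\rho^2}{\sqrt{1/\pi_y+1/\pi_j}},\qquad\qquad \text{MS: }\ \rho^2\sqrt{\pi_y+\pi_j-(\pi_y-\pi_j)^2}.$$

These agree when $k=2$. For $\pi=(0.495,0.495,0.01)$, a frequent class and the rare class have separation $0.198\rho^2$ under VS and $0.519\rho^2$ under MS. Vector scaling needs about seven times as much data to match this, and the factor diverges as $\pi_3\to0$.

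In this symmetric example, post-hoc offsets can also achieve the gain. Theorems 2 and 4 show that in general they cannot.

## 5 Label-imbalanced multiclass classification

### 5.1 Connection between the MS-loss and the MS-SVM

The following statement adapts [RZH03] and [KPOT21, Proposition 1]. It is proved in Appendix A.

**Proposition 1 (Implicit bias of the MS-loss).** *Suppose the data are linearly separable. Let $(W_R,b_R)$ minimize the empirical loss (1) subject to $\|W\|_F\le R$ and $\mathbf 1^\top b=0$. As $R\to\infty$, the pairs $(W_R,b_R)/R$ stay bounded, and each limit point is a positive multiple of a solution of (3) with $\delta_{yj}=1/\Delta_{yj}$.*

### 5.2 Connection to post-hoc offsets

**Lemma 1.** *If $(W,b)$ solves (3), then for $t>0$ and $v\in\mathbb R^k$, the pair $(tW,tb+v)$ solves (3) with margins $t\delta_{yj}+v_y-v_j$.*

This is a change of variables. For $k=2$ it reaches all margins, which is Lemma 1 of [KPOT21]. For $k\ge3$ it does not, and it generally takes vector margins to matrix margins.

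### 5.3 Sharp asymptotics for the MS-SVM

Our formulas use a $k$-dimensional limit problem. Given class $y$, one observes

$$T\sim\mathcal N(He_y,\Pi^{-1}).$$

The coordinate $T_j$ represents the rescaled inner product of the test point with the empirical mean of class $j$. Let $\mathcal E(L,\beta)$ be the balanced error of the logits $L^\top T+\beta$, and let $\mathcal E(L)=\inf_\beta\mathcal E(L,\beta)$.

The choice $L=P$ gives the nearest-centroid rule with offsets. The likelihood rule, which is optimal in the limit problem, is given by

$$L^\star=\Pi HP,\qquad \beta^\star_j=-\tfrac12(H\Pi H)_{jj}.$$

Finally, let

$$\mathcal L=\{L\in\mathbb R^{k\times k}:L\mathbf 1=L^\top\mathbf 1=0,\ L_{yj}\le0\text{ for }y\ne j\}.$$

One can read $-L_{yj}$ as a flow from class $y$ to class $j$, with inflow equal to outflow at every class. Define

$$\mathcal E_V=\mathcal E(P),\qquad \mathcal E_M=\inf_{L\in\mathcal L}\mathcal E(L),\qquad \mathcal E_\star=\mathcal E(L^\star,\beta^\star).$$

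**Theorem 1 (Optimal balanced errors).** *Assume (2).*

*(i) The infimum of $\mathcal R_{\rm bal}$ over all VS-SVM classifiers converges in probability to $\mathcal E_V$.*

*(ii) The infimum over all MS-SVM classifiers converges in probability to $\mathcal E_M$. So does the infimum over all margin-type $W$ and all $b$.*

*(iii) For every learning rule, even a nonlinear one that knows $u_1,\dots,u_k$, there are means satisfying (2) with $\liminf\mathbb E\mathcal R_{\rm bal}\ge\mathcal E_\star$. A linear rule computed from the data alone has $\mathcal R_{\rm bal}\xrightarrow{P}\mathcal E_\star$ for all means satisfying (2).*

The infima are taken after the data are drawn, so the lower bounds cover every tuning procedure. The proof is in Appendix C.

#### 5.3.1 Optimal tuning

Let $\hat\mu_y$ be the empirical class means and $\bar x$ the mean of all training features. Put

$$\hat H_{yj}=\gamma^{-1/2}\Big[(\hat\mu_y-\bar x)^\top(\hat\mu_j-\bar x)-\frac d{n_y}\mathbb 1[y=j]+\gamma\Big].$$

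Our tuning solves (3) with the margins $\hat\delta$ below and then replaces the intercept by $\hat b$:

$$\hat\delta_{yj}=(\hat\mu_y-\bar x)^\top(\hat\mu_y-\hat\mu_j)-\frac d{n_y},\qquad \hat b_j=-w_j^\top\bar x-\tfrac12(\hat H\Pi_n\hat H)_{jj}. \tag{4}$$

By Lemma 1, the second step can be absorbed into the margins.

**Theorem 2 (When margins are optimal).** *Assume (2), with $u_1,\dots,u_k$ affinely independent.*

*(a) $\mathcal E_M=\mathcal E_\star$ if and only if*

$$u_y^\top(u_j-\bar u)\le0\qquad\text{for all }y\ne j. \tag{5}$$

*In that case the tuning (4) has $\mathcal R_{\rm bal}\xrightarrow{P}\mathcal E_\star$.*

*(b) $\mathcal E_V=\mathcal E_\star$ if and only if $u_y^\top(u_j-u_l)=0$ for all distinct $y,j,l$. That is, the data centroid lies on every altitude of the simplex of means.*

*(c) Suppose (5) holds strictly. Let $W$ solve (3) for a deterministic sequence of margin matrices. Then $\inf_b\mathcal R_{\rm bal}(W,b)\xrightarrow{P}\mathcal E_\star$ if and only if there are sequences $t>0$ and $v\in\mathbb R^k$ with*

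$$t\delta_{yj}+v_y-v_j\to\tfrac12\|u_y-u_j\|^2\qquad\text{for all }y\ne j.$$

The proof is in Appendix D. For equidistant classes, $u_y^\top(u_j-\bar u)=-\rho^2\pi_j<0$. Hence matrix scaling is optimal near the regular simplex for every $\pi$. At the regular simplex with $k\ge3$, vector scaling is optimal only for balanced data.

Under strict (5), part (c) shows that vector margins with post-hoc offsets can be optimal exactly when $\|u_y-u_j\|^2=r_y+r_j$ for some $r_y\ge0$. Orthogonal means, as in [MC25], have distances of this form. In general the form imposes $k(k-3)/2$ equations, so for $k\ge4$ it fails generically.

## 6 Classification with rare classes

The next result is non-asymptotic. It does not require overparameterization, and the frequent classes may have far more than $d$ examples. All results of this section are proved in Appendix E.

**Theorem 3 (At most one rare class).** *There is an absolute constant $C$ with the following property. Let $D=\max_{y,j}\|\mu_y-\mu_j\|$. Let $\mathcal J$ be a set of classes with at most $m$ examples each, and suppose $d\ge Cm\log n$. With probability at least $1-1/n$, every margin-type $W$ and every $b$ satisfy*

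$$\sum_{t\in\mathcal J}(1-\mathcal R_t)\le1+C|\mathcal J|^2\big(D^2+D\sqrt{\log n}\big)\sqrt{m/d}.$$

The leading constant $1$ is attained, and other learning rules are not subject to it.

**Corollary 1 (Two, three, or all classes).** *Fix $k\ge3$ and points $p_1,\dots,p_k$. Suppose the numbers $q_y=(p_y-p_2)^\top(p_1-p_2)$ are distinct and $q_2<q_3<q_1$. Let $\pi_1=\pi_2$, let $\pi_t=\epsilon$ for $t\ge3$, and set $u_y=\rho(p_y-\sum_j\pi_jp_j)$. As $\rho\to\infty$ and $\rho^4\epsilon\to0$,*

$$\mathcal E_V\to1-\frac2k,\qquad \mathcal E_M\to1-\frac3k,\qquad \mathcal E_\star\to0.$$

The reason is conservation of flow. A rare class can use examples of other classes only by placing the same total weight on its own few examples, whose noise then dominates. It avoids this noise by taking $w_t\approx0$, but two classes that both do so cannot be told apart.

**Theorem 4 (Offsets do not replace matrix scaling).** *For every $\eta>0$ there is a six-class problem satisfying (2) with $\mathcal E_M<\eta$ and the following property. With probability tending to one, every VS-SVM weight matrix $W$ has $\inf_b\mathcal R_{\rm bal}(W,b)\ge1/40$.*

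## 7 Future work

Our results assume isotropic noise and an unpenalized intercept. Penalizing the intercept removes exact conservation of flow, and the optimal geometries should change with it. Theorems 1, 2 and 4 require $d/n\to\infty$, so the optimal margin matrix at a fixed ratio remains open. We have not tested (4) experimentally. Last-layer retraining on long-tailed data would be a natural setting.

## A Implicit bias: Proof of Proposition 1

Every class is present, so the loss is coercive in $b\in\mathbf 1^\perp$ and minimizers exist. Let $m(W,b)=\min_{i,j\ne y_i}\Delta_{y_ij}(f_{y_i}-f_j)(x_i)$, and let $m_\star>0$ be its maximum over $\|W\|_F\le1$. The maximizers are the normalized solutions of (3).

At $R$ times a maximizer, the loss is at most $Ce^{-Rm_\star}$. At any point, it is at least $c\min\{1,e^{-m(W,b)}\}$ for some $c>0$. Hence $m(W_R,b_R)\ge Rm_\star-O(1)$. Positive margins give $|b_{R,y}-b_{R,j}|=O(R)$. Dividing by $R$ and passing to a limit proves the claim. ∎

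## B Asymptotic analysis: Preliminaries

Translating all means leaves margin-type weights unchanged and only shifts intercepts. So we assume $\sum_yn_y\mu_y=0$.

Write $X=YM+Z$, where $Y$ is the one-hot label matrix and $M$ has rows $\mu_y^\top$. Then $MM^\top/\sqrt\gamma\to H$. With probability at least $1-2e^{-n/2}$, the singular values of $Z$ lie within $2\sqrt n$ of $\sqrt d$ [DS01]. Also $Z\mu_y\sim\mathcal N(0,\|\mu_y\|^2I_n)$. Hence the following event $\Omega_n$ has probability tending to one:

$$XX^\top=d(I+E),\qquad \|E\|\le C\gamma^{-1/2},\qquad \max_y\|Z\mu_y\|\le C\sqrt n\,\gamma^{1/4}.$$

On $\Omega_n$, problem (3) is feasible. We argue along arbitrary sequences of datasets in $\Omega_n$, which gives convergence in probability.

For matrices or vectors with $n$ rows, let $\langle A,A'\rangle=\operatorname{tr}(A^\top A')/n$, with norm $|A|$. To any $A\in\mathbb R^{n\times k}$ we associate

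$$W=X^\top A/\sqrt{nd},\qquad L=Y^\top A/n,\qquad B=A-Y\Pi_n^{-1}L.$$

Thus $B$ is the within-class variation of $A$, and $|Av|^2=\|\Pi_n^{-1/2}Lv\|^2+|Bv|^2$. If $A\in\mathcal A$, then $L\in\mathcal L$.

### B.1 Reduction to the limit problem

**Lemma 2.** *Uniformly over $A$, $b$ and $v\in\mathbb R^k$, under class $y$ the variable $v^\top f(x)$ has standard deviation $(1+o(1))|Av|$ and mean $v^\top(L^\top He_y+b)+o(|Av|)$. Moreover,*

$$\mathcal R_{\rm bal}(W,b)\ge\mathcal E(L)-o(1). \tag{6}$$

*If $L\to L^0$, $|B|\to0$ and $b\to\beta$, then $\limsup\mathcal R_{\rm bal}\le\mathcal E(L^0,\beta)$.*

*Proof.* The logits are Gaussian with covariance $A^\top(I+E)A/n$ and mean

$$L^\top M\mu_y/\sqrt\gamma+A^\top Z\mu_y/\sqrt{nd}+b.$$

In direction $v$, the middle term is at most $C\gamma^{-1/4}|Av|$ in absolute value. Together with $\|Lv\|\le|Av|$, this gives the first claim.

Let $\xi\sim\mathcal N(0,B^\top B/n)$ be independent of $T$. The Gaussian vector $L^\top T+b+\xi$ obeys the same estimates. So the two laws have the same affine support. After whitening on that support, their means and covariances differ by $o(1)$. The dimension is at most $k$, so their total variation distance is $o(1)$.

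Conditioning on $\xi$ gives (6). The last claim follows from the portmanteau theorem, since correct classification is an open condition on the logits. ∎

### B.2 The dual solution

Put $\bar\delta=\delta/\sqrt\gamma$ and $c=b/\sqrt\gamma$. The training logits are $\sqrt\gamma\,\Phi$, where $\Phi=(I+E)A+\mathbf 1c^\top$. The KKT conditions of (3) say that $A\in\mathcal A$ and, for $j\ne y_i$,

$$\Phi_{iy_i}-\Phi_{ij}\ge\bar\delta_{y_ij},\quad\text{with equality if }A_{ij}<0. \tag{7}$$

If $b$ is frozen instead of optimized, the same holds with $\mathcal A_0$ in place of $\mathcal A$. For a $k\times k$ matrix $L$, write $\delta(L)_{yj}=(L_{yy}-L_{yj})/\pi_y$.

**Lemma 3.** *(a) Every solution of (3) has $|B|\le\|E\|\,|A|$.*

*(b) Let $L^0$ be bounded, with zero row sums and nonpositive off-diagonal entries, and let $\bar\delta=\delta(L^0)+o(1)$. Suppose that $b$ is free and $L^0\in\mathcal L$, or that $b$ is frozen at a fixed value. Then $|A-Y\Pi_n^{-1}L^0|\to0$ and $c_y-c_j\to0$ for all $y,j$.*

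*Proof.* Let $S_{ij}=-\bar\delta_{y_ij}$ for $j\ne y_i$, and $S_{iy_i}=0$. For $A'\in\mathcal A_0$,

$$\langle A',\Phi-S\rangle=\frac1n\sum_{i}\sum_{j\ne y_i}(-A'_{ij})(\Phi_{iy_i}-\Phi_{ij}-\bar\delta_{y_ij})\ge0,$$

with equality at $A'=A$. Hence $\langle A-A',\Phi-S\rangle\le0$.

(a) Take $A'=A-B$. The matrix $B$ is orthogonal to all matrices whose rows depend only on the class. So $|B|^2+\langle B,EA\rangle\le0$.

(b) Take $A'=Y\Pi_n^{-1}L^0$ and $\Gamma=A-A'$. Then

$$(1-\|E\|)|\Gamma|^2\le\langle\Gamma,\ S-A'-EA'-\mathbf 1c^\top\rangle.$$

Each row of $S-A'$ is a multiple of $\mathbf 1^\top$ up to $o(1)$, and $\Gamma\mathbf 1=0$. For free $b$, the term in $c$ vanishes because $\Gamma^\top\mathbf 1=0$. For frozen $b$, we have $c\to0$. So the right side is $o(|\Gamma|)$, and $|\Gamma|\to0$.

Averaging (7) over $I_y$ now gives $c_y-c_j\ge-o(1)$ for every ordered pair. ∎

## C Proof of Theorem 1

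### C.1 Matrix scaling

The lower bound for all margin-type weights follows from (6).

For the upper bound, fix $\beta$ and $L^0\in\mathcal L$ with strictly negative off-diagonal entries. Solve (3) with margins $\sqrt\gamma\,\delta(L^0)$. Lemma 3(b) gives $L\to L^0$, $|B|\to0$ and $b_y-b_j=o(\sqrt\gamma)$.

By Lemma 1, $(W,\beta)$ solves (3) for margins $\sqrt\gamma(\delta(L^0)+o(1))$, which are positive. This solution is unique up to a common shift of the logits, since every pair of classes has a constraint with a positive multiplier. By Lemma 2, its error is at most $\mathcal E(L^0,\beta)+o(1)$.

For general $L^0\in\mathcal L$, use $L^0+\epsilon P$ and the upper semicontinuity of $\mathcal E(\cdot,\beta)$. This proves (ii).

### C.2 Vector scaling

**Upper bound.** Freeze the intercept at $\beta$. For $s\in\mathbf 1^\perp$ with $\|s\|\le1/2$, use the vector margins $\bar\delta_y=(1+s_y)/\pi_y$. These equal $\delta(L^0)$ for $L^0=\operatorname{diag}(\mathbf 1+s)P$.

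The dual solution is continuous in $s$, because it maximizes a strongly concave quadratic over a fixed cone. By Lemma 3(b), the vector $g(s)=L^\top\mathbf 1\in\mathbf 1^\perp$ equals $s+o(1)$ uniformly in $s$. Brouwer's theorem, applied to $s\mapsto s-g(s)$, gives $s=o(1)$ with $g(s)=0$.

At this $s$ we have $A\in\mathcal A$, so $(W,\beta)$ also solves the VS-SVM with a free intercept. Since $L\to P$ and $|B|\to0$, its error is at most $\mathcal E(P,\beta)+o(1)$.

**Lower bound.** Take any sequence of VS-SVM solutions, normalized so that $|A|=1$ and $\max_jb_j=0$. By Lemma 3(a), $|B|\to0$. Along a subsequence, $L\to\bar L\in\mathcal L\setminus\{0\}$ and $b\to\beta\in[-\infty,0]^k$. Let $\mathcal C=\{j:\beta_j>-\infty\}$. Classes outside $\mathcal C$ are predicted with probability tending to zero.

Fix $j\in\mathcal C$, a class $l$, and $i\in I_y$ with $y\notin\{j,l\}$. We claim that

$$A_{ij}-A_{il}\le|(EA)_{ij}|+|(EA)_{il}|+|c_j|.$$

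If $A_{il}=0$, this is immediate. If $A_{il}<0$, then (7) and $\delta_{yj}=\delta_{yl}$ give $\Phi_{il}\ge\Phi_{ij}$, and the claim follows from $c_l\le0$.

Averaging over $I_y$ yields $\bar L_{yj}\le\bar L_{yl}$. Therefore

$$\bar L_{yj}=m_y:=\min_l\bar L_{yl}\qquad\text{for all }j\in\mathcal C\setminus\{y\}.$$

For distinct $j,l\in\mathcal C$, the vector $\bar L(e_j-e_l)$ is thus supported on $\{j,l\}$. Its entries there are $\bar L_{jj}-m_j$ and $m_l-\bar L_{ll}$, and they sum to zero. Hence $t=\bar L_{jj}-m_j\ge0$ is the same for all $j\in\mathcal C$.

If $t=0$, then $\bar L_{jj}=m_j=0$, so column $j$ vanishes. Then every $m_y$ is zero, and $\bar L=0$, which is excluded. So $t>0$.

Up to a common term, the limiting logits on $\mathcal C$ are $tT_j+\beta_j$, and they tie with probability zero. This rule is a limit of nearest-centroid rules with finite offsets, so its error is at least $\mathcal E(P)$. This proves (i).

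### C.3 Arbitrary learning rules

**Lower bound.** Draw the $d$ columns of $M$ independently from $\mathcal N(0,H/\sqrt{nd})$. Then $MM^\top/\sqrt\gamma\xrightarrow{P}H$.

Given the training data, a test point of class $y$ has law $\mathcal N(\tilde\mu_y,(1+v_y)I_d)$. Here $\tilde\mu_y$ is the posterior mean, and $v_y\le H_{yy}/\sqrt{nd}$. The KL divergence of this law from $\mathcal N(\tilde\mu_y,I_d)$ is at most $dv_y^2/4=O(1/n)$. So we may set $v_y=0$ at a cost of $o(1)$ in error.

Under the joint law, the matrix of posterior means has i.i.d. centered Gaussian columns. Their covariance, multiplied by $d$, is

$$H(\Pi_n^{-1}+H/\sqrt\gamma)^{-1}H\to H\Pi H.$$

So the Gram matrix of the $\tilde\mu_y$ converges in probability to $H\Pi H$. This is also the Gram matrix of the class means of $\Pi^{1/2}T$. The Bayes error for Gaussians with identity covariance is continuous in that Gram matrix. Hence every rule has prior-averaged error at least $\mathcal E_\star-o(1)$.

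Now restrict the prior to $\|MM^\top/\sqrt\gamma-H\|\le\eta_n$, with $\eta_n\to0$ slowly enough that this event has probability tending to one. Choosing nearly worst-case means in this event proves the lower bound.

**Upper bound.** Direct calculation gives $\mathbb E\hat H=MM^\top/\sqrt\gamma$ and $\operatorname{Var}\hat H_{yj}=O(1/n)$. So $\hat H\xrightarrow{P}H$. Take $A=Y\hat HP$ and the intercept $\hat b$ in (4). Then $B=0$ and $L\xrightarrow{P}L^\star$.

Since $A^\top\mathbf 1=0$, the matrix $W$ is a function of the centered features $x_i-\bar x$. These are independent of $\bar x\sim\mathcal N(0,I_d/n)$. As $\|W\|_F=O_P(1)$, we get $W^\top\bar x\xrightarrow{P}0$ and $\hat b\xrightarrow{P}\beta^\star$. Lemma 2 completes the proof. ∎

## D On optimal tuning: Proof of Theorem 2

**Lemma 4.** *Let the $u_y$ be affinely independent. If $L^m\mathbf 1=0$ and $\mathcal E(L^m)\to\mathcal E_\star$, then $L^m/\|L^m\|\to L^\star/\|L^\star\|$.*

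*Proof.* Since $\mathcal E(0)>\mathcal E_\star$, we may normalize $\|L^m\|=1$ and consider a subsequential limit $\bar L$. Choose $\beta^m$ with $\mathcal E(L^m,\beta^m)\to\mathcal E_\star$.

Let $V_y$ be the region where class $y$ has strictly the largest likelihood. The excess error is the integral of a nonnegative likelihood gap. So along a further subsequence, almost every point of $V_y$ is eventually assigned to $y$.

The kernel of $H$ is spanned by $\pi$, so the columns of $L^\star$ are affinely independent. Consequently any two regions $V_y,V_j$ share a facet. Normalize the affine function $f^m_y-f^m_j$ to have a unit coefficient vector. Any limit is nonnegative on $V_y$ and nonpositive on $V_j$. It is therefore a positive multiple of the log-likelihood ratio. It follows that

$$\bar L(e_y-e_j)=t_{yj}L^\star(e_y-e_j)\qquad\text{with }t_{yj}\ge0.$$

Summing around triangles and using affine independence shows that all $t_{yj}$ are equal. Both matrices annihilate $\mathbf 1$, so $\bar L=L^\star/\|L^\star\|$. ∎

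We will use the identities

$$L^\star_{yj}=\pi_yu_y^\top(u_j-\bar u),\qquad \delta(L^\star)_{yj}=H_{yy}-H_{yj}=\tfrac12\|u_y-u_j\|^2+\tfrac12(H_{yy}-H_{jj}). \tag{8}$$

**Part (a).** The rows and columns of $L^\star$ sum to zero, so (5) says exactly that $L^\star\in\mathcal L$. This implies $\mathcal E_M=\mathcal E_\star$. The converse follows from Lemma 4, because $\mathcal L$ is a closed cone.

Assume (5). No row of $L^\star$ vanishes, since otherwise $u_y=0=\sum_j\pi_ju_j$, contradicting affine independence. Hence $\delta(L^\star)>0$.

We have $\hat\delta_{yj}/\sqrt\gamma=\hat H_{yy}-\hat H_{yj}\xrightarrow{P}\delta(L^\star)_{yj}$. Lemma 3(b) gives $L\xrightarrow{P}L^\star$ and $|B|\xrightarrow{P}0$. Again $W$ depends only on the centered features, so $\hat b\xrightarrow{P}\beta^\star$ as in Section C.3. Now apply Lemma 2.

**Part (b).** By Lemma 4, $\mathcal E(P)=\mathcal E_\star$ exactly when $L^\star$ is a positive multiple of $P$. By (8), this implies the stated orthogonality.

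Conversely, orthogonality and the symmetry of $H$ force all off-diagonal entries of $H$ to equal one number $-h$. Then $H\pi=0$ gives $H=h(\Pi^{-1}-\mathbf 1\mathbf 1^\top)$ with $h>0$. Hence $L^\star=hP$.

**Part (c).** Suppose the margins converge as stated. By Lemma 1 and (8), we may take $\bar\delta\to\delta(L^\star)$ while changing $W$ only by a scale factor. Lemmas 3(b) and 2, with intercept $\beta^\star$, give the error $\mathcal E_\star$.

Conversely, choose datasets in $\Omega_n$ along which $\inf_b\mathcal R_{\rm bal}\to\mathcal E_\star$. By (6) and Lemma 4, we can rescale the margins so that $L\to L^\star$. Then $|B|+|EA|\to0$ by Lemma 3(a).

Each class $y$ therefore has an example $i$ at which the rows of $B$ and $EA$ are both $o(1)$. Strictness of (5) gives $A_{ij}<0$ for all $j\ne y$. So (7) holds with equality, and

$$\bar\delta_{yj}=\delta(L^\star)_{yj}+c_y-c_j+o(1).$$

By (8), this is the claim. ∎

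## E Rare classes

### E.1 Proof of Theorem 3

We may assume $D^2\le d$, since otherwise the bound is trivial. Translate the means so that $\|\mu_y\|\le D$, and put $\zeta_s=\sum_{i\in I_s}z_i$.

Apply Gaussian and chi-square tail bounds and a union bound over $O(n^3)$ events. For $C$ large, with probability at least $1-1/n$, all $i$ and all $s,t\in\mathcal J$ satisfy

$$\|z_i\|^2\ge d/2,\qquad \|\zeta_s\|\le2\sqrt{md},\qquad |x_i^\top(\mu_s-\mu_t)|\le\kappa:=D^2+C'D\sqrt{\log n},$$

$$\big|\zeta_s^\top x_i-\mathbb 1[i\in I_s]\,\|z_i\|^2\big|\le C'\sqrt{md\log n}\le d/16.$$

Fix $A\in\mathcal A$ and distinct $s,t\in\mathcal J$. Let $a=A(e_s-e_t)$ and $v=X^\top a$, which is a positive multiple of $w_s-w_t$. Put $N_s=\sum_{i\in I_s}A_{is}$, and order the pair so that $N_s\ge N_t$.

Column $s$ of $A$ sums to zero. It is nonnegative on $I_s$ and nonpositive elsewhere, so its $\ell_1$ norm is $2N_s$. Hence $\|a\|_1\le4N_s$. Moreover $a_i\ge A_{is}\ge0$ on $I_s$. Therefore

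$$\zeta_s^\top v\ge N_s\frac d2-4N_s\frac d{16}=\frac{N_sd}4,\qquad \|v\|\ge\frac{N_s}8\sqrt{\frac dm},\qquad |v^\top(\mu_s-\mu_t)|\le4N_s\kappa.$$

Use a single $z\sim\mathcal N(0,I_d)$ for all classes, and let $U_t$ be the event that $\mu_t+z$ is classified as $t$. If $v=0$, then $U_s\cap U_t$ is empty. Otherwise, on $U_s\cap U_t$ the variable $v^\top z$ lies in a fixed interval of length at most $|v^\top(\mu_s-\mu_t)|$. So $\mathbb P(U_s\cap U_t)\le32\kappa\sqrt{m/d}$.

Bonferroni's inequality $\sum_t\mathbb P(U_t)\le1+\sum_{s<t}\mathbb P(U_s\cap U_t)$ finishes the proof. ∎

### E.2 Proof of Corollary 1

Under class $y$, the statistic $T_1-T_2$ has mean $\rho^2q_y$ plus a constant, and bounded variance. Thresholding it shows $\mathcal E_\star\to0$.

If $L^\top\mathbf 1=0$, then centering the points $p_y$ changes the logits only by a vector that is independent of the class. So in computing $\mathcal E(L)$ we may take

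$$T_l=\rho^2p_l^\top p_y+G_l,\qquad G\sim\mathcal N(0,\Pi^{-1}). \tag{9}$$

Translate so that $p_2=0$. Removing the means of the coordinates $l\ge3$ costs $O(\rho^2\sqrt\epsilon)=o(1)$ in total variation. We are left with $T=\rho^2q_ye_1+G$, where we use the same $G$ for all classes.

*Vector scaling.* For $L=P$, the ranking of the logits $2,\dots,k$ does not depend on $y$. So the accuracies of these classes sum to at most one, and all accuracies sum to at most two. Predicting only classes 1 and 2 attains two in the limit.

*Matrix scaling.* Let $L\in\mathcal L$, let $s,t\ge3$ be distinct, and put $N=\max(L_{ss},L_{tt})$. The means of $f_s-f_t$ under classes $s$ and $t$ differ by $O(\rho^2N)$. Its standard deviation is at least $N/\sqrt\epsilon$. By the last two paragraphs of Section E.1, the rare accuracies sum to at most $1+o(1)$. So all accuracies sum to at most $3+o(1)$.

To attain three, take $L=(e_1-e_2)(e_1-e_2)^\top$. Suitable offsets assign classes $2,3,1$ to consecutive intervals of $T_1-T_2$ and suppress the other classes. ∎

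### E.3 Proof of Theorem 4

Fix $h\ge56^2$ and take

$$p_1=(1,0),\quad p_2=(-1,0),\quad p_3=(1,h),\quad p_4=(-1,h),\quad p_5=(0,-10/h),\quad p_6=(0,h+10/h).$$

Let $\pi_5=\pi_6=h^{-2}$, with the other four priors equal. Set $u_y=\rho(p_y-\sum_j\pi_jp_j)$ with $\rho^2=\sqrt h$. The frequent classes form a long rectangle, and the rare ones lie just outside its short sides.

**Matrix scaling succeeds.** Use the representation (9) with

$$L=(e_1-e_2)(e_1-e_2)^\top+(e_3-e_4)(e_3-e_4)^\top+P/h\in\mathcal L.$$

Up to a common vector, $\sum_lL_{lj}p_l=Kp_j$, where $K=\operatorname{diag}(2,0)+I/h$. Take $\beta_j=-\rho^2p_j^\top Kp_j/2$. Under class $y\ne j$, the mean of $f_y-f_j$ is

$$\tfrac12\rho^2(p_y-p_j)^\top K(p_y-p_j)\ge\sqrt h.$$

Its variance is bounded uniformly in $h$. So $\mathcal E_M<\eta$ once $h$ is large.

**Vector scaling fails.** Keep $h$ fixed. Suppose that, along a sequence of datasets in $\Omega_n$, some VS-SVM weights with some offsets have $\mathcal R_{\rm bal}<1/40$. Then every $\mathcal R_y<0.15<Q(1)$. Normalize $|A|=1$, and write $F_{yj}=-L_{yj}$ for $y\ne j$.

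*Step 1: accuracy forces most flow onto the short sides.* Let $a=A(e_1-e_5)$ and $r=p_1-p_5=(1,10/h)$. Since classes 1 and 5 are both recognized, $a\ne0$, and the means of $f_1-f_5$ under these classes differ by at least two standard deviations. By Lemma 2, for large $n$,

$$\sum_{l\ne1}F_{l1}(p_1-p_l)^\top r+\sum_{l\ne5}F_{l5}(p_l-p_5)^\top r\ \ge\ \frac{|a|}{\sqrt h}.$$

In the first sum, the coefficients for $l=2,3,4$ are $2,-10,-8$. The coefficient for $l=5$ is at most 2, and that for $l=6$ is negative. In the second sum, all coefficients are at most 12. So the left side is at most $2F_{21}-8(F_{31}+F_{41})+14L_{55}$.

On $I_5$ we have $A_{i5}\le|a_i|$, so Cauchy–Schwarz gives $L_{55}\le\sqrt{n_5/n}\,|a|\le2|a|/h$. Hence

$$F_{21}\ge4(F_{31}+F_{41})+\frac{|a|}{4\sqrt h}. \tag{10}$$

Let $\varphi=\#\{i\in I_2:A_{i1}<0\}/n$. On $I_2$ we have $-A_{i1}\le|a_i|-A_{i5}$. So $F_{21}\le\sqrt\varphi\,|a|+L_{55}$. With (10), this gives $\sqrt\varphi\ge1/(4\sqrt h)-2/h>0$.

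By the symmetries of the rectangle, the analogous statements hold for classes 2, 3 and 4.

*Step 2: vector margins forbid this.* Since $|B+EA|\to0$ and $\varphi$ is bounded below, some $i\in I_2$ has $A_{i1}<0$ and an $o(1)$ row of $B+EA$. For this example, (7) gives $\Phi_{i1}\ge\Phi_{i3}$. With $c$ the rescaled intercept of the VS-SVM itself, this reads

$$-F_{21}/\pi_2+c_1\ge-F_{23}/\pi_2+c_3-o(1).$$

The same argument in class 4 gives

$$-F_{43}/\pi_4+c_3\ge-F_{41}/\pi_4+c_1-o(1).$$

Add these inequalities and use $\pi_2=\pi_4$. Then (10) and its analogue for class 3 give

$$F_{21}+F_{43}\le F_{23}+F_{41}+o(1)\le\tfrac14(F_{43}+F_{21})+o(1).$$

Thus $F_{21},F_{43}\to0$, and by symmetry $F_{12},F_{34}\to0$.

By (10) and its analogues, $|A(e_j-e_t)|\to0$ for $(j,t)=(1,5),(2,5),(3,6),(4,6)$. Each of these norms bounds $L_{jj}$ and $L_{tt}$, so $L\to0$. This contradicts $|A|=1$ and $|B|\to0$. ∎
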